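# A Short Proof of the (p+1)-Fullness Theorem in the Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vandev and Neykov showed that the negative log densities of a nondegenerate $p$-variate Gaussian sample form a $(p+1)$-full set with probability one. We derive their theorem from a single estimate: a determinant grows polynomially, while the normal density decays exponentially.

## 1 Introduction

One outlier can carry the Gaussian maximum likelihood estimator arbitrarily far away. The Minimum Volume Ellipsoid (MVE) and Minimum Covariance Determinant (MCD) estimators avoid this by fitting only a part of the sample; see Rousseeuw and Leroy (1987) and Lopuhaä and Rousseeuw (1991). Neykov and Neytchev (1990) proposed to trim a general likelihood, and Vandev (1993) bounded the breakdown point of such estimators by means of a compactness condition called $d$-fullness.

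Vandev and Neykov (1993) verified this condition, with $d=p+1$, for the normal family with unknown location $\mu$ and inverse scatter matrix $S$. They bound a maximum below by an average, centre the points, and write the result as a trace involving their covariance matrix $B$. They then bound the eigenvalues of $SB$ from both sides, transfer these bounds to $S$, and return to bound $\mu$. An extension to an elliptical family was studied by Marincheva and Vandev (1995).

The trace and eigenvalue computation is also the standard treatment of the Gaussian likelihood; see Dümbgen, Pauly and Schweizer (2015, Example 3.1). The device of Kent and Tyler (1991) absorbs the location into a scatter matrix of order $p+1$, but that matrix must still be kept away both from infinity and from the singular matrices.

In this paper we prove the theorem of Vandev and Neykov without averaging, centring, traces or eigenvalues, and without a separate argument for $\mu$. We work in the vector space of *all* affine maps $x\mapsto Ax-b$, singular ones included. The data define a norm on this space, and one upper bound in that norm gives compactness.

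The coordinates $(A,b)$ are not new. They are standard for minimum volume ellipsoids (Boyd and Vandenberghe, 2004, Section 8.4.1), and in one dimension they are the parameters $(1/\sigma,\mu/\sigma)$ used by Olsen (1978). Compactness of a set of affine maps is also the usual route to the existence of John's ellipsoid; see the notes of Howard. What we add is the observation that, with the norm defined by the data, these ideas reduce the fullness theorem to one estimate.

Section 3 contains the whole proof. Section 4 deduces the known breakdown bound for samples in general position.

## 2 Definitions and notations

We write $|x|$ for the Euclidean length of $x\in\mathbb R^p$, a prime for transposition, and $\mathrm{Id}$ for the identity matrix. The parameter space $\Theta$ consists of all pairs $(\mu,S)$, where $\mu\in\mathbb R^p$ and $S$ is a symmetric positive definite $p\times p$ matrix. It carries the Euclidean topology. Put

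$$f(x,\mu,S)=\tfrac12(x-\mu)'S(x-\mu)-\tfrac12\ln\det S .$$

This is the negative logarithm of the normal density with mean $\mu$ and covariance $S^{-1}$, apart from the constant $(p/2)\ln 2\pi$, which affects none of the results.

A family of at least $p+1$ points of $\mathbb R^p$ is in *general position* if every $p+1$ of them are affinely independent.

**Definition 1** (Neykov and Neytchev, 1990; Vandev and Neykov, 1993). For data $x_1,\dots,x_n$, the LME($k$) criterion is the $k$-th smallest of the numbers $f(x_i,\mu,S)$. The LTE($k$) criterion is the mean of the $k$ smallest. The estimators with these names minimize the respective criteria over $\Theta$.

**Definition 2** (Vandev, 1993; Vandev and Neykov, 1993). A function $h:\Theta\to\mathbb R$ is *subcompact* if $\{h\le M\}$ is compact, possibly empty, for every real $M$. A finite family of functions is *$d$-full* if the maximum of any $d$ of them is subcompact.

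## 3 Basic Result

**THEOREM 1** (Vandev and Neykov, 1993). Let $x_1,\dots,x_n$ be independent observations from a nondegenerate normal law on $\mathbb R^p$. With probability one, the family $f(x_i,\cdot,\cdot)$, $i=1,\dots,n$, is $(p+1)$-full on $\Theta$.

The deterministic part of the theorem is the next lemma. Its statement is also theirs, and we prove it afresh.

**LEMMA.** If $x_1,\dots,x_{p+1}$ are affinely independent, then

$$I(\mu,S)=\max_{1\le i\le p+1}f(x_i,\mu,S)$$

is subcompact on $\Theta$.

**Proof:** Consider the vector space of all pairs $(A,b)$, where $A$ is any real $p\times p$ matrix and $b\in\mathbb R^p$. The seminorm

$$N(A,b)=\max_{1\le i\le p+1}|Ax_i-b|$$

is a norm, because an affine map that vanishes at $p+1$ affinely independent points is zero. Fix $M$ and consider the closed set

$$K=\bigl\{(A,b):\ |\det A|\,e^{-N(A,b)^2/2}\ge e^{-M}\bigr\}.$$

By homogeneity $|\det A|\le C\,N(A,b)^p$, where $C$ is the maximum of $|\det A|$ on the unit sphere of $N$. Since $r^pe^{-r^2/2}\to0$ as $r\to\infty$, the set $K$ is bounded, and hence compact. Its defining inequality forces $\det A\ne0$.

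On the pairs with $\det A\neq0$, the map $T(A,b)=(A^{-1}b,\,A'A)$ is continuous. It is onto $\Theta$, because every positive definite matrix has the form $A'A$. Substitution gives

$$I(T(A,b))=\tfrac12N(A,b)^2-\ln|\det A| .$$

Therefore $\{I\le M\}=T(K)$, which is a continuous image of a compact set. **Q.E.D.**

**Proof (of the theorem):** The affine hull of at most $p$ points has Lebesgue measure zero, so a further independent observation falls outside it with probability one. By induction, any given $p+1$ observations are almost surely affinely independent. There are finitely many such choices, so with probability one the lemma applies to all of them. **Q.E.D.**

**Remark 1.** The number $p+1$ cannot be lowered. Any $p$ points lie in a hyperplane $u'(x-\mu)=0$ with $|u|=1$. At each of them

$$f(x_i,\mu,\mathrm{Id}+tuu')=\tfrac12|x_i-\mu|^2-\tfrac12\ln(1+t),\qquad t\ge0,$$

so the maximum of these functions has an unbounded sublevel set.

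**Remark 2.** The same proof covers the elliptical densities $(\det S)^{1/2}g\bigl(\sqrt{(x-\mu)'S(x-\mu)}\bigr)$, where $g$ is positive, continuous and nonincreasing on $[0,\infty)$ and $\int g(|x|)\,dx=1$. Take $f$ to be the negative log density. By monotonicity $I\circ T=-\ln\bigl(|\det A|\,g(N)\bigr)$, so we replace $e^{-N^2/2}$ by $g(N)$ in the definition of $K$. The required limit $r^pg(r)\to0$ holds automatically: the mass of the shell $r/2\le|x|\le r$ tends to zero, and it is at least a fixed positive multiple of $r^pg(r)$.

## 4 The Breakdown Point of the MVE and MCD estimators

Up to a constant factor in the scatter matrix, LME($k$) is the MVE estimator covering $k$ points and LTE($k$) is the MCD estimator based on $k$ points (Vandev and Neykov, 1993, Section 4). For completeness we recover the breakdown bound for LME($k$) and LTE($k$) by the counting argument of Vandev (1993). No restriction on the eigenvalues of $S$ is needed.

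**COROLLARY.** Let $x_1,\dots,x_n$ be in general position and let $(n+p+1)/2\le k\le n$. Let $y_1,\dots,y_n$ be obtained by replacing at most $n-k$ of the points arbitrarily. Then the LME($k$) and LTE($k$) criteria of $y_1,\dots,y_n$ attain their minima. All minimizers lie in a compact subset of $\Theta$ that does not depend on the replacements. In particular, both breakdown points are at least $(n-k)/n$.

**Proof:** Let $U(M)$ be the set of $(\mu,S)$ such that $f(x_i,\mu,S)\le M$ for at least $p+1$ indices $i$. By the lemma it is a finite union of compact sets, hence compact.

Put $M_0=\max_i|x_i|^2/2$. At least $k$ original points remain, so both criteria are at most $M_0$ at $(0,\mathrm{Id})$. Both criteria are continuous. It therefore suffices to place the set where each is at most $M_0$ inside a compact set that does not depend on the replacements. We do this below, using the fact that any $k$ of the $y_i$ include at least $2k-n\ge p+1$ original points.

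### 4.1 The MVE estimator

If the LME($k$) criterion is at most $M_0$, then $f(y_i,\mu,S)\le M_0$ for $k$ indices $i$. Hence $(\mu,S)\in U(M_0)$.

### 4.2 The MCD estimator

Suppose that the LTE($k$) criterion is at most $M_0$, and let $J$ index the $k$ smallest values $f(y_i,\mu,S)$. The quadratic terms are nonnegative, so for every $j\in J$

$$f(y_j,\mu,S/k)\le\frac1k\sum_{i\in J}f(y_i,\mu,S)+\frac p2\ln k\le M_0+\frac p2\ln k .$$

Hence $(\mu,S/k)\in U\bigl(M_0+(p/2)\ln k\bigr)$, which confines $(\mu,S)$ to a fixed compact set. **Q.E.D.**
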